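# Lower Bounds for Approximate Geometric Duality in Multiple Objective Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

By the geometric duality theorem of Heyde and Löhne, the exact solutions of a multiple objective linear program and of its dual are two descriptions of one polyhedron. We show that keeping this property for approximate solutions can cost as much as the upper bound theorem permits. For fixed $q\ge3$ and $1\le\lambda<2$, we construct programs with $q$ objectives whose primal and dual $\varepsilon$-solutions need at most $N$ points each, while every geometrically dual pair of approximations with error $\lambda\varepsilon$ has $\Omega(N^{\lfloor (q-1)/2\rfloor})$ vertices. This is optimal for odd $q$. For an arbitrary fixed factor $\lambda$ and large $q$, we obtain an exponent of order $q^{1/4}$. In both constructions $\varepsilon$ is exponentially small compared with the range of the objectives.

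## 1 Introduction

Heyde and Löhne [12] showed that the upper image $\mathcal P$ of a multiple objective linear program and the lower image $\mathcal D$ of its dual are related like dual polytopes. In particular, the vertices of $\mathcal D$ encode the facets of $\mathcal P$. This led to a dual variant [10] of Benson's algorithm [5], to finite $\varepsilon$-solutions of both problems [11, 13], and to rules for transferring approximation errors from one side to the other [13, 1].

These rules control the error of an approximation, but not its size. Suppose that the primal and the dual problem both have small $\varepsilon$-solutions. In general they describe two different polyhedra. We ask whether small approximate solutions can then be chosen so that they are geometrically dual to each other. Equivalently, is $\mathcal P$ close to a single polyhedron with few vertices and few facets? Algorithms of Benson type depend on this, because they maintain both descriptions of their approximation.

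The corresponding worst-case question for convex bodies has a positive answer. A body of unit diameter in $\mathbb R^q$ can be approximated within $\varepsilon$ using $O(\varepsilon^{-(q-1)/2})$ facets [9], or as many vertices [7]. Arya, Arya, da Fonseca and Mount [2] proved that one polytope achieves both bounds. For an individual instance, the upper bound theorem [14] turns an approximation with $N$ vertices into a dual pair of size $O(N^{\lfloor q/2\rfloor})$.

We show that for odd $q$ this conversion cannot be improved, even if a small dual solution is available too and the error may grow by a fixed factor less than two. A second construction allows any constant factor and excludes every polynomial bound whose degree is independent of $q$. In both, $\varepsilon$ is exponentially small relative to the range of the objectives.

The closest lower bounds known to us concern incremental convex hull algorithms [3, 6]. Bremner [6] forces intermediate sizes with an exponent of order $\sqrt q$ for every insertion order of a given exact description. Our bounds concern the final approximation, and they hold however its vertices and facets are chosen. Vernicos and Walsh [15] discuss vertex, facet and flag counts for a fixed body as $\varepsilon\to0$. Our instances depend on $\varepsilon$, so we make no claim about those limits.

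Three known ideas enter the proofs.

- The use of independent planar blocks is familiar from sums and products of polygons [3, 6].
- The private and public indices of Section 5 are modelled on a construction in query complexity by Balodis, Ben-David, Göös, Jain and Kothari [4].
- We reduce the number of objectives by the neighbourliness of the moment curve, as in sparse recovery [8].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $C=\mathbb R^q_+$, $k=(1,\dots,1)^T$ and $K=\mathbb R_+e_q$. Following [12], consider

$$\text{(P)}\quad \operatorname{Min}_C M[\mathcal X],\qquad \mathcal X=\{x\mid Ax\ge b\},$$

$$\text{(D)}\quad \operatorname{Max}_K D[\mathcal U],\qquad \mathcal U=\{(u,c)\ge0\mid A^Tu=M^Tc,\ k^Tc=1\},$$

where $D(u,c)=(c_1,\dots,c_{q-1},b^Tu)^T$. We always assume that $\mathcal X$ is a nonempty polytope. The upper and lower images are $\mathcal P=M[\mathcal X]+C$ and $\mathcal D=D[\mathcal U]-K$.

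An *upper polytope* is a nonempty polyhedron with recession cone $C$. Every upper polytope $\mathcal Q$ is an upper image: let $\mathcal X$ be the convex hull of its vertices and $M$ the identity. Put

$$\varphi(y,v)=\sum_{i<q}y_iv_i+y_q\Big(1-\sum_{i<q}v_i\Big)-v_q,\qquad \mathcal Q^*=\{v\mid \varphi(y,v)\ge0\ \ \forall y\in\mathcal Q\}.$$

We use the following published facts.

- $\mathcal Q^*$ is the lower image belonging to $\mathcal Q$, and $\mathcal Q=\{y\mid\varphi(y,v)\ge0\ \forall v\in\mathcal Q^*\}$ [13, Proposition 3.12].
- The vertices of $\mathcal Q^*$ are in bijection with the facets of $\mathcal Q$ [12, Corollary 1 and Lemma 6].
- A $q$-polytope with $v$ vertices has at most $2\binom{v}{\lfloor q/2\rfloor}$ facets [14].

Let $n_P(\varepsilon)$ and $n_D(\varepsilon)$ be the least cardinalities of sets $\bar{\mathcal X}\subseteq\mathcal X$ and $\bar{\mathcal U}\subseteq\mathcal U$ with

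$$\mathcal P\subseteq\operatorname{co}M[\bar{\mathcal X}]+C-\varepsilon k\qquad\text{and}\qquad \mathcal D\subseteq\operatorname{co}D[\bar{\mathcal U}]-K+\varepsilon e_q .$$

Their elements can be taken to be minimizers and maximizers. So these are the least sizes of finite $\varepsilon$-solutions in the sense of [11, 13].

Let $\mathcal A(\varepsilon)$ be the family of upper polytopes $\mathcal Q$ with

$$\mathcal P+\varepsilon k\subseteq\mathcal Q\subseteq\mathcal P .$$

Since $\varphi(y+\varepsilon k,v)=\varphi(y,v-\varepsilon e_q)$, this condition is equivalent to $\mathcal Q^*-\varepsilon e_q\subseteq\mathcal D\subseteq\mathcal Q^*$. We call $(\mathcal Q,\mathcal Q^*)$ a *geometrically dual pair with error $\varepsilon$*. The least total number of vertices of such a pair is denoted by $n_G(\varepsilon)$. It equals the least number of vertices plus facets of a member of $\mathcal A(\varepsilon)$.

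**Lemma 1.** *$n_P(\varepsilon)$ is the least number of vertices, and $n_D(\varepsilon)$ the least number of facets, of a member of $\mathcal A(\varepsilon)$.*

*Proof.* Let $\mathcal Q\in\mathcal A(\varepsilon)$. Each vertex of $\mathcal Q$ lies in $Mx+C$ for some $x\in\mathcal X$. Each vertex of $\mathcal Q^*-\varepsilon e_q$ lies in $D(u,c)-K$ for some $(u,c)\in\mathcal U$. These points form sets $\bar{\mathcal X}$ and $\bar{\mathcal U}$ as required.

Conversely, let $\bar{\mathcal X}$ and $\bar{\mathcal U}$ be given. Then $\operatorname{co}M[\bar{\mathcal X}]+C$ belongs to $\mathcal A(\varepsilon)$, and so does $\{y\mid\varphi(y,v)\ge0\ \forall v\in D[\bar{\mathcal U}]\}+\varepsilon k$. $\square$

An upper polytope with $N$ vertices, completed by its $q$ extreme directions, is projectively a $q$-polytope with $N+q$ vertices. Hence

$$n_G(\varepsilon)\le N+2\binom{N+q}{\lfloor q/2\rfloor}\qquad\text{whenever } n_P(\varepsilon)\le N. \tag{1}$$

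Lower bounds carry over to larger $q$ by *padding*, that is, by replacing $\mathcal P$ with $\mathcal P\times\mathbb R_+$. This does not increase $n_P$ and increases $n_D$ by at most one. It does not decrease $n_G$, because deleting the last coordinate of an approximation gives an approximation of $\mathcal P$. The latter is generated by the projected vertices and is described by the facet inequalities whose last coefficient is zero.

## 3 Main results

Scaling the objectives scales the error, so we take $\varepsilon=1$.

**Theorem 1.** *Let $q\ge3$, $p=\lfloor(q-1)/2\rfloor$, $n\ge2$ and $1\le\lambda<2$. There is a problem* (P) *with $q$ objectives such that*

$$n_P(1)\le p(n-1)+1,\qquad n_D(1)\le p(n-1)+q,\qquad n_G(\lambda)\ge n^p .$$

**Theorem 2.** *Let $\lambda,r$ be positive integers and let $q\ge5000(6\lambda+9)^5r^4+2$. For every sufficiently large $N$ there is a problem* (P) *with $q$ objectives such that*

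$$n_P(0)\le N,\qquad n_D(1)\le N,\qquad n_G(\lambda)\ge N^r .$$

In Theorem 2 even the exact primal solution is small. Both theorems are proved in Section 5. We first draw two consequences.

**Corollary 1.** *Fix an odd $q\ge3$ and $1\le\lambda<2$. Among all problems with $n_P(\varepsilon),n_D(\varepsilon)\le N$, the largest value of $n_G(\lambda\varepsilon)$ is $\Theta(N^{(q-1)/2})$.*

*Proof.* Combine Theorem 1 with (1) and $n_G(\lambda\varepsilon)\le n_G(\varepsilon)$. $\square$

The bounds remain close when $q$ grows. For $q=2p+1$ and $N=p(n-1)+q$, the right-hand side of (1) is at most $3(10n)^p$, while Theorem 1 gives $n^p$.

**Corollary 2.** *Suppose an algorithm lists the vertices of an upper polytope $\mathcal T$ and of $\mathcal T^*$, where $\mathcal P+\delta_1k\subseteq\mathcal T\subseteq\mathcal P-\delta_2k$ and $\delta_1+\delta_2\le\lambda$. Then it lists at least $n^p$ points on the problems of Theorem 1, and at least $N^r$ points on those of Theorem 2.*

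*Proof.* We have $\mathcal T+\delta_2k\in\mathcal A(\lambda)$. $\square$

This applies to the primal and the dual approximation algorithms of [11, 13] with tolerance at most $\lambda$, whichever vertices and cuts they select.

**Remark.** For even $q\ge4$ and $\lambda<2$, we only locate the optimal exponent between $q/2-1$ and $q/2$. For fixed $\lambda\ge2$ and large $q$, it lies between $\Omega(q^{1/4})$ and $\lfloor q/2\rfloor$. We have not optimized the constants in Theorem 2.

## 4 Examples

The first example is the family behind Theorem 1. It adds a convex function with few vertices to a convex function with few linear pieces.

**Example 1.** Let $q=2p+1$, $n\ge2$ and $1\le\lambda<2$. Choose an integer $\Gamma>128p/(2-\lambda)^2$. Write points of $\mathbb R^q$ as $(x,t)$ with $x=(x^1,\dots,x^p)$ and $x^i\in\mathbb R^2$.

For $i\in[p]$ and $l\in[n-1]$, let $a^{il}\in\mathbb R^{2p}$ have $i$-th block $\frac12(\Gamma^{l+1},\Gamma^{n+1-l})$ and all other blocks zero. Put

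$$\psi_l(\xi)=\Gamma^{-l-1}\xi_1+\Gamma^{l-n-1}\xi_2\qquad(\xi\in\mathbb R^2).$$

Define nonincreasing convex functions $f_1,f_2:\mathbb R^{2p}_+\to[0,1]$ by

$$\operatorname{epi}f_1=\operatorname{co}\big(\{(0,1)\}\cup\{(a^{il},0)\}_{i,l}\big)+C,\qquad f_2(x)=\max\Big\{0,\ \max_{i,l}\big(1-\psi_l(x^i)\big)\Big\}.$$

Let $\mathcal P=\operatorname{epi}(f_1+f_2)$.

Both functions take values in $[0,1]$, so $\operatorname{epi}f_1+e_q$ and $\operatorname{epi}f_2+e_q$ belong to $\mathcal A(1)$. The first has at most $p(n-1)+1$ vertices. The second has at most $p(n-1)+q$ facets.

**Example 2.** Take $p=n=10$ and $\lambda=1$ in Example 1. This problem has 21 objectives, a primal 1-solution with at most 91 points, and a dual 1-solution with at most 111 points. The proof below shows that every geometrically dual pair with error 1 has at least $10^{10}$ vertices.

At error 2 the difficulty disappears, since $2e_q+C\in\mathcal A(2)$. Theorem 2 therefore needs a different construction.

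## 5 Proofs of the main results

**Proof of Theorem 1.** By padding we may assume $q=2p+1$. We use Example 1, for which the bounds on $n_P$ and $n_D$ follow from Lemma 1. Let $\mathcal Q\in\mathcal A(\lambda)$. For $w\in[n]^p$, let $z^w$ have the blocks $(\Gamma^{w_i},\Gamma^{n+1-w_i})$, and put $y^w=(z^w,0)+\lambda k$.

(a) *The number of $w$ with $y^w\notin\mathcal Q$ is at most the number of facets of $\mathcal Q$.* Let $w\ne w'$, say $l:=w_i<w_i'$, and put $x=\frac12(z^w+z^{w'})$. Then $x\ge a^{il}$, so $f_1(x)=0$. For all integers $j$ and all $l'\in[n-1]$ we have
$$\psi_{l'}(\Gamma^j,\Gamma^{n+1-j})=\Gamma^{j-l'-1}+\Gamma^{l'-j}\ge1,$$
so $f_2(x)=0$. Hence the midpoint of $y^w$ and $y^{w'}$ lies in $\mathcal P+\lambda k\subseteq\mathcal Q$. No facet inequality of $\mathcal Q$ is therefore violated by two of the points $y^w$.

(b) *The number of $w$ with $y^w\in\mathcal Q$ is at most the number of vertices of $\mathcal Q$.* Put
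$$s_w(x)=\sum_{j=1}^{2p}x_j/z^w_j,\qquad \gamma=\frac{2-\lambda}{8p}.$$
At $y^w$, the function $t+\gamma s_w(x)$ is at most $\lambda+4p\gamma=1+\lambda/2$. It attains its minimum over $\mathcal Q$ at a vertex. So if $y^w\in\mathcal Q$, some vertex $(x,t)\ge0$ satisfies

$$t\le1+\lambda/2,\qquad s_w(x)\le2/\gamma. \tag{2}$$

Suppose that one vertex satisfies (2) for both $w$ and $w'$, where $l:=w_i<w'_i$. Since $s_w\ge\Gamma/2$ at every point $a^{i'l'}$, we have
$$f_1(x)\ge1-\frac{2s_w(x)}{\Gamma}\ge1-\frac{4}{\gamma\Gamma}.$$
Moreover $x^i_1\le2\Gamma^l/\gamma$ and $x^i_2\le2\Gamma^{n-l}/\gamma$, so $f_2(x)\ge1-\psi_l(x^i)\ge1-4/(\gamma\Gamma)$. As $\mathcal Q\subseteq\mathcal P$, we obtain $t\ge2-8/(\gamma\Gamma)>1+\lambda/2$. This contradicts (2).

Adding (a) and (b) gives $n_G(\lambda)\ge n^p$. $\square$

The construction for Theorem 2 has $m$ stages, each contributing one unit to the last objective. Its primal and dual descriptions disagree at only one stage at a time, so their error does not grow with $m$. A polyhedron with few vertices and few facets, however, will be forced to lose half a unit at every stage.

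Fix integers $m,\ell\ge2$. From now on, constants may depend on $m$ and $\ell$ but not on the large integer $n$.

### Stages and histories

We define disjoint finite index sets for the stages $1,\dots,m$, together with finite sets $H_0,\dots,H_m$ of *histories*. The set $H_0$ consists of the empty sequence. Given $H_{i-1}$, order it linearly and define stage $i$ as follows.

- A *row* is a word $\rho\in[\ell^2]^{H_{i-1}}$. It owns $\ell^2$ *public* indices, and one *private* index $(\rho,\pi)$ for each word $\pi\in[\ell]^{H_{i-1}}$.
- For a private index $j$, the set $\tau(j)$ consists of $j$ and the public indices of its row.
- The *colour* of two distinct private indices $(\rho,\pi)$ and $(\rho',\pi')$ is the first position in $H_{i-1}$ at which $\rho$ and $\rho'$ differ. If $\rho=\rho'$, it is the first position at which $\pi$ and $\pi'$ differ.
- A *frame* $E$ consists of $\ell$ private indices from each of $\ell^2$ rows. Put $\bar E=\bigcup_{j\in E}\tau(j)$.
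- A *blocker* of $E$ is a set $T\subseteq\bar E$ with $|T|\le2\ell^2$ that meets $\tau(j)$ for every $j\in E$.

The set $H_i$ consists of all sequences $(\eta,E,T)$ such that $\eta\in H_{i-1}$, all pairs in the frame $E$ have colour $\eta$, and $T$ is a blocker of $E$. A history of length $i$ thus has the form $(E_1,T_1,\dots,E_i,T_i)$. Every frame has a blocker, obtained by taking one public index per row.

**Lemma 2.** *For every map $\chi$ from the private indices of stage $i$ to $H_{i-1}$, there are $\eta\in H_{i-1}$ and a frame $E$ such that $\chi=\eta$ on $E$ and all pairs in $E$ have colour $\eta$.*

*Proof.* Write $H=H_{i-1}$. We first claim the following for any $s$ and any map $\chi':[s]^H\to H$. There are a position $\eta$ and $s$ words with $\chi'$-value $\eta$ that agree before $\eta$ and are pairwise different at $\eta$.

If not, build a word letter by letter. At position $\eta$, choose a letter such that no word with the resulting prefix has $\chi'$-value $\eta$. The completed word then has no $\chi'$-value, which is absurd.

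Apply the claim with $s=\ell$ inside each row, and label the row with the position obtained. Then apply it with $s=\ell^2$ to this labelling of the rows. $\square$

Let $\mathcal J$ be the set of all indices. For $\eta=(E_1,T_1,\dots,E_i,T_i)\in H_i$ with $0\le i\le m$, and private indices $j_{i+1},\dots,j_m$ of the remaining stages, put

$$J(\eta;j_{i+1},\dots,j_m)=\bar E_1\cup\dots\cup\bar E_i\cup\tau(j_{i+1})\cup\dots\cup\tau(j_m).$$

Subsets of such sets are called *admissible*. They have at most $2m\ell^4$ elements.

For admissible $J$, let $\operatorname{top}J$ be the last stage in which $J$ has two private indices, and $0$ if there is none. If $\operatorname{top}J>0$, the colour of two such indices is a history of length $\operatorname{top}J-1$. It is an initial segment of every $\eta$ with $J\subseteq J(\eta;\dots)$. Hence $J$ determines $(E_i,T_i)$ for each $i<\operatorname{top}J$, and its private indices of stage $i$ lie in $E_i$. Every admissible superset of $J$ determines the same pair $(E_i,T_i)$.

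For $I\subseteq J\subseteq\mathcal J$ and $i\in[m]$, we define $\alpha_i(J,I),\beta_i(J,I)\in\{0,1\}$. Both equal $1$ if $J$ is not admissible. For admissible $J$ the rules are as follows.

- If $i<\operatorname{top}J$, then $\alpha_i=1$ exactly when $I$ meets $T_i$.
- If $i\ge\operatorname{top}J$, then $\alpha_i=1$ exactly when $I\supseteq\tau(j)$ for some private $j$ of stage $i$.
- If $i\ne\operatorname{top}J$, then $\beta_i=\alpha_i$.
- If $i=\operatorname{top}J$, then $\beta_i=1$ exactly when $I$ meets every *test set*. A test set has at most $2\ell^2$ elements and meets $\tau(j)$ for all private $j\in J$ of stage $i$.

**Lemma 3.** *The functions $\alpha_i\le\beta_i$ are nondecreasing in $(J,I)$, and $\sum_i(\beta_i-\alpha_i)\le1$. Moreover:*

(i) *If $\alpha_i(J,I)=1$, then $\alpha_i(J,S)=1$ for some $S\subseteq I$ with $|S|\le2\ell^2$.*

(ii) *If $\beta_i(J,I)=0$, then $\beta_i(J,J\setminus T)=0$ for some $T$ disjoint from $I$ with $|T|\le2\ell^2$.*

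*Proof.* For monotonicity it suffices to compare admissible sets $J\subseteq J'$, and then $\operatorname{top}J\le\operatorname{top}J'$. If $I$ contains some $\tau(j)$ of stage $i$, it meets every test set of that stage, for $J$ and for $J'$. Every test set for $J'$ is a test set for $J$. If $i<\operatorname{top}J'$, the blocker $T_i$ determined by $J'$ is a test set for both. These observations give monotonicity and $\alpha_i\le\beta_i$. The two functions can differ only for $i=\operatorname{top}J$.

In (i), take the empty set, one element of $I\cap T_i$, or $\tau(j)$, according to the case. In (ii), take $T_i$ if $i<\operatorname{top}J$, and a test set missed by $I$ if $i=\operatorname{top}J$. If $i>\operatorname{top}J$, then $J$ has at most one private index $j$ of stage $i$. Take one element of $\tau(j)\setminus I$, or the empty set if there is no such $j$. $\square$

### A function on a grid

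Give each $j\in\mathcal J$ a block of two coordinates $(j,1),(j,2)$, and put $\nu=2|\mathcal J|$. For $X\in\mathbb Z^\nu$ let

$$J(X)=\{j\mid\max(X_{j1},X_{j2})\ge0\},\qquad I(X)=\{j\mid X_{j1}+X_{j2}\ge n\}.$$

We say that $X$ *overflows* if $\max X\ge n$, and in this case we set $\alpha_i(X)=\beta_i(X)=1$. Otherwise we evaluate $\alpha_i$ and $\beta_i$ at $(J(X),I(X))$. Adding a scalar to $X$ means adding it to every coordinate. Define

$$h(X)=\frac1m\sum_{s=1}^m\sum_{i=1}^m\alpha_i(X-s),$$

and define $h'$ in the same way from the $\beta_i$. Both functions are nondecreasing, with values in $[0,m]$. Lemma 3 and telescoping give

$$h\le h'\le h+1,\qquad h(X+1)\le h(X)+1. \tag{3}$$

Let $\mathcal G=\{0,\dots,n+m\}^\nu$. Call a vector *sparse* if at most $4m\ell^4$ of its coordinates exceed its smallest coordinate.

**Lemma 4.** *There are sets $\mathcal G^-,\mathcal G^+\subseteq\mathcal G$ of size $O(n^{4m\ell^2+1})$ with the following properties.*

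(i) *For each $X\in\mathcal G$ there is $X^-\in\mathcal G^-$ with $X^-\le X$ and $h(X^-)=h(X)$.*

(ii) *All members of $\mathcal G^+$ are sparse. For each $X\in\mathcal G$ with $h(X)<m$ there is $X^+\in\mathcal G^+$ with $X^+\ge X$ and $h(X^+)\le h(X)+1$.*

*Proof.* (i) For each $i$, take the largest $s\in[m]$ with $\alpha_i(X-s)=1$, if there is one. Choose a set $S$ for it by Lemma 3(i), with $S=\emptyset$ in case of overflow. Keep the blocks in these sets and one largest coordinate of $X$. Replace every other coordinate $X_\iota$ by $\min(X_\iota,m)$.

For $s\in[m]$, this changes neither $J(X-s)$ nor whether $X-s$ overflows. By the choice of the sets $S$ and by monotonicity, it changes no value $\alpha_i(X-s)$. In the resulting vector $X^-$, all but $4m\ell^2+1$ coordinates lie in $\{0,\dots,m\}$. This gives the size bound.

(ii) Since $h(X)<m$, there is a least $s_0\in[m]$ such that $X-s_0$ does not overflow and $J(X-s_0)$ is admissible. For each $i$, take the least $s_i\in[m]$ with $\beta_i(X-s_i)=0$, if there is one. Then $s_i\ge s_0$. Choose a set $T^i$ for it by Lemma 3(ii). Form $X^+$ by two changes:

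- Raise all coordinates below $s_0-1$ to $s_0-1$.
- In blocks outside $\bigcup_iT^i$, raise all coordinates that are at least $m$ to $\max(n,\max X)$.

For $s_0\le s\le m$ we have $J(X^+-s)=J(X-s)$, and $X^+-s$ does not overflow. A block in $T^i$ is either unchanged, or has a negative coordinate in $X^+-s_i$. In the second case its other coordinate is less than $n$. So in both cases it lies outside $I(X^+-s_i)$. Thus $\beta_i(X^+-s_i)=0$, and
$$h(X^+)\le h'(X^+)=h'(X)\le h(X)+1.$$

Outside the blocks of $J(X-s_0)$, all coordinates of $X^+$ equal $s_0-1$, so $X^+$ is sparse. Outside the blocks of $\bigcup_iT^i$, all coordinates lie in $\{0,\dots,m-1\}\cup\{n,\dots,n+m\}$. This gives the size bound. $\square$

### The program

The number $\nu$ is very large. The next lemma allows us to use far fewer objectives.

**Lemma 5.** *There are a surjective linear map $\Pi:\mathbb R^\nu\to\mathbb R^d$ with $d\le8m\ell^4+1$ and a constant $\kappa\ge1$ with the following property. For each sparse $z>0$, some linear functional $\psi_z$ satisfies*

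$$\sum_\iota x_\iota/z_\iota\ \le\ \psi_z(\Pi x)\ \le\ \kappa\sum_\iota x_\iota/z_\iota\qquad\text{for all }x\ge0 .$$

*Proof.* Number the coordinates by $\iota\in[\nu]$. Let $\Pi e_\iota=(1,\iota,\dots,\iota^{8m\ell^4})$, and identify the range with $\mathbb R^d$. Every polynomial $P$ of degree at most $8m\ell^4$ gives a functional with values $P(\iota)$ at $\Pi e_\iota$.

We may assume $\min z=1$. Let $U=\{\iota\mid z_\iota>1\}$, and let $P_0$ be the Lagrange polynomial with $P_0(\iota)=1/z_\iota$ on $U$. On $[\nu]$ we have $|P_0|\le\kappa_0$, with $\kappa_0$ independent of $z$. The polynomial
$$P(\theta)=P_0(\theta)+(\kappa_0+1)\prod_{\iota\in U}(\theta-\iota)^2$$
equals $1/z_\iota$ on $U$. On $[\nu]\setminus U$ it lies between $1$ and a constant. $\square$

Fix an integer $\Gamma\ge8\kappa\nu(2m+1)$. Choose a basis of $\mathbb R^d$ among the vectors $\Pi e_\iota$. Then choose coordinates in which these basis vectors are $m\Gamma^m$ times the unit vectors. The cone $\mathcal L=\Pi[\mathbb R^\nu_+]$ now contains $\mathbb R^d_+$. Moreover, for $0\le\delta\le m$,

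$$(\delta,\dots,\delta)=\Pi x^0\quad\text{for some }x^0\in[0,\Gamma^{-m}]^\nu. \tag{4}$$

For $x\ge0$, let $\langle x\rangle\in\mathcal G$ have the coordinates $\lfloor\log_\Gamma x_\iota\rfloor$, truncated to the interval $[0,n+m]$. Choose $B>0$ such that the compact set $\mathcal B=\Pi\big[[0,\Gamma^{n+m}]^\nu\big]$ lies in $(-B,\infty)^d$. Define

$$\mathcal E=\operatorname{co}\{(\Pi x,t)\mid x\ge0,\ t\ge m-h(\langle x\rangle)\},$$

$$\Omega=\{y\in\mathcal L\mid y_1,\dots,y_d\ge-B\},\qquad \mathcal P=\mathcal E\cap(\Omega\times\mathbb R).$$

**Lemma 6.** *$\mathcal P$ is an upper polytope in $\mathbb R^{d+1}$, and $n_P(0),n_D(3)=O(n^{4m\ell^2+1})$. Furthermore,*

$$x\ge0,\ (\Pi x,t)\in\mathcal P\quad\Longrightarrow\quad t\ge m-h(\langle x\rangle)-3. \tag{5}$$

*Proof.* For $X\in\mathcal G$, let $x(X)$ be the least $x\ge0$ with $\langle x\rangle=X$. By Lemma 4(i),
$$\mathcal E=\operatorname{co}\{(\Pi x(X),m-h(X))\mid X\in\mathcal G^-\}+\mathcal L\times\mathbb R_+ .$$
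Hence $\mathcal P$ is a polyhedron with recession cone $\mathbb R^{d+1}_+$.

If some $x_\iota\ge\Gamma^{n+m}$, then $h(\langle x\rangle)=m$. So $\mathcal E$ coincides with $\mathcal L\times\mathbb R_+$ outside $\mathcal B\times\mathbb R$. Every vertex of $\mathcal P$ is therefore a vertex of $\mathcal E$ or of $\Omega\times\mathbb R_+$. The numbers of vertices and facets of $\Omega$ depend neither on $B$ nor on $n$. This proves the bound on $n_P(0)$.

Let $\mathcal O$ consist of the points $(y,t)\in\Omega\times\mathbb R_+$ that satisfy

$$t\ge m-h(X^+)-1-m\Gamma^{-2}\psi_z(y)\qquad\text{for all }X^+\in\mathcal G^+, \tag{6}$$

where $z$ has the coordinates $z_\iota=\Gamma^{X^+_\iota}$.

Each inequality (6) holds at the points $(\Pi x,t)$ that generate $\mathcal E$. Indeed, if $\psi_z(\Pi x)\ge\Gamma^2$, its right-hand side is negative. Otherwise $x<\Gamma^2z$, so $\langle x\rangle\le X^++1$, and (3) applies. Thus $\mathcal P\subseteq\mathcal O$.

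Now let $(\Pi x,t)\in\mathcal O$ with $x\ge0$. We claim that $t\ge m-h(\langle x\rangle)-3$. This is clear if $h(\langle x\rangle)=m$. Otherwise no coordinate of $x$ was truncated from above. Take $X^+$ for $\langle x\rangle$ from Lemma 4(ii). Then $x<\Gamma z$, so $m\Gamma^{-2}\psi_z(\Pi x)\le m\kappa\nu/\Gamma\le1$, and (6) gives the claim.

This proves (5) and $\mathcal O+3e_{d+1}\subseteq\mathcal P$. Hence $\mathcal O+3k\in\mathcal A(3)$, and Lemma 1 gives the bound on $n_D(3)$. $\square$

### Small geometrically dual pairs

Let $0\le\delta\le m$ and $\mathcal Q\in\mathcal A(\delta)$. On the box $Z=[\Gamma^{-m},\Gamma^{n+1}]^\nu$ define

$$g(z)=\min\{t\mid(\Pi z,t)\in\mathcal Q\}.$$

With $x^0$ from (4), the set $\mathcal Q$ contains the point $(\Pi z,\,m-h(\langle z-x^0\rangle)+\delta)$. Since $\langle z-x^0\rangle\ge\langle z\rangle-1$, (3) and (5) yield

$$0\le g(z)\le2m,\qquad m-h(\langle z\rangle)-3\le g(z)\le m-h(\langle z\rangle)+\delta+1. \tag{7}$$

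Let $w\in\{3m,\dots,n-3m\}^{\mathcal J}$. For admissible $J$, for $I\subseteq J$ and for $\sigma\in\{-m,\dots,0\}$, define the *test point* $z(J,I,\sigma)\in Z$ by its blocks

$$z_j=\begin{cases}\Gamma^{\sigma}\,(1,1)&j\notin J,\\ \Gamma^{\sigma}\,(\Gamma^{w_j},\Gamma^{n-w_j})&j\in J\setminus I,\\ \Gamma^{\sigma+2m}\,(\Gamma^{w_j},\Gamma^{n-w_j})&j\in I.\end{cases}$$

We write $g(J,I,\sigma)$ for the value of $g$ at this point. Test points are sparse. For every $s\in[m]$, the vector $X=\langle z\rangle-s$ does not overflow and satisfies $J(X)=J$ and $I(X)=I$. Therefore

$$h(\langle z(J,I,\sigma)\rangle)=\sum_i\alpha_i(J,I). \tag{8}$$

**Lemma 7.** *There is a constant $c>0$ with the following property for large $n$. If $\mathcal Q$ has fewer than $cn^{\ell^3}$ vertices and facets in total, then $w$ can be chosen so that every test point $z=z(J,I,\sigma)$ satisfies:*

(i) *If $(\Pi x,t)\in\mathcal Q$ and $0\le x\le z$, then $g(z)\le t+\frac18$.*

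(ii) *There is $T\subseteq J\setminus I$ with $|T|<\ell^3$ and $g(J,I,\sigma)\le g(J,J\setminus T,\sigma)+\frac18$.*

(iii) *If $\sigma<0$, there is $S\subseteq I$ with $|S|<\ell^3$ such that $g(J,I',\sigma+1)\le g(J,I,\sigma)+\frac14$ whenever $S\subseteq I'\subseteq J$.*

*Proof.* We first choose $w$. To each vertex $(y,t)$ of $\mathcal Q$, assign one vector $x\ge0$ with $\Pi x=y$ as its *profile*. Each facet inequality that involves $t$ takes the form $t\ge t_0-\sum_\iota\gamma_\iota x_\iota$ after the substitution $y=\Pi x$. Its profile has the coordinates $1/\gamma_\iota$ where $\gamma_\iota>0$, and $0$ elsewhere.

Call $j$ *critical* for a profile $x$ if $x_{j1}$ is within a factor $\Gamma^{3m}$ of $\Gamma^{w_j}$, or $x_{j2}$ is within that factor of $\Gamma^{n-w_j}$. This happens for at most $12m+2$ values of $w_j$. For uniformly random $w$, a given profile therefore has $\ell^3$ or more critical indices with probability at most
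$$2^\nu\Big(\frac{12m+2}{n-6m}\Big)^{\ell^3}.$$
For suitable $c$, the union bound gives a $w$ for which every profile has fewer than $\ell^3$ critical indices.

(i) The point $z'=x+16m(z-x)$ satisfies $z\le z'\le16mz$, so it lies in $Z$. Convexity, (7) and $t\ge0$ give $g(z)\le t+g(z')/(16m)\le t+\frac18$.

(ii) Take a facet inequality $t\ge t_0-\sum_\iota\gamma_\iota x_\iota$ that is tight at $(\Pi z,g(z))$. Let $T$ consist of those $j\in J\setminus I$ that have a coordinate $\iota$ with $\gamma_\iota\Gamma^{2m}z_\iota>1/(8\nu)$. Passing from $z$ to $z(J,J\setminus T,\sigma)$ lowers the right-hand side of the facet inequality by at most $\frac18$. This gives the asserted estimate.

It remains to bound $|T|$. For a coordinate $\iota$ as above, halving $z_\iota$ gives another point of $Z$. So $g(z)+\gamma_\iota z_\iota/2\le2m$ by (7), and hence
$$\frac{z_\iota}{4m}\le\frac1{\gamma_\iota}\le8\nu\Gamma^{2m}z_\iota .$$
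Thus every member of $T$ is critical for this facet, and $|T|<\ell^3$.

(iii) The functional $t+\psi_z(y)/(8\kappa\nu)$ is nonnegative on $\mathbb R^{d+1}_+$. It therefore attains its minimum over $\mathcal Q$ at a vertex $(\Pi x,t)$, where $x$ is the profile. The minimum is at most $g(z)+\frac18$, and both summands are nonnegative. Hence $t\le g(z)+\frac18$ and $\psi_z(\Pi x)\le\Gamma$. By Lemma 5,
$$x\le\Gamma z=z(J,I,\sigma+1).$$

Let $S$ consist of those $j\in I$ in whose block some coordinate of $x$ exceeds that of $z(J,\emptyset,\sigma+1)$. These indices are critical for $x$, so $|S|<\ell^3$. For $S\subseteq I'\subseteq J$ we have $x\le z(J,I',\sigma+1)$, and (i) finishes the proof. $\square$

**Proof of Theorem 2.** Put $\delta=3\lambda$, $m=6\lambda+9$ and $\ell=5mr$, and let $\mathcal P$ be as in Lemma 6. We show that $n_G(\delta)\ge cn^{\ell^3}$ for large $n$. Suppose otherwise, and choose $\mathcal Q$ and $w$ as in Lemma 7.

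(a) We prove the following claim by induction on $i=0,\dots,m$. For all private indices $j_{i+1},\dots,j_m$ of the stages $i+1,\dots,m$, there is $\eta=(E_1,T_1,\dots,E_i,T_i)\in H_i$ such that $J=J(\eta;j_{i+1},\dots,j_m)$ satisfies

$$g\big(J,\ J\setminus(T_1\cup\dots\cup T_i),\ i-m\big)\le\delta+1+\frac i2. \tag{9}$$

For $i=0$ we have $J=\tau(j_1)\cup\dots\cup\tau(j_m)$. All of $\alpha_1,\dots,\alpha_m$ equal $1$ at $(J,J)$, so (7) and (8) give (9).

(b) Let $i\ge1$, fix $j_{i+1},\dots,j_m$, and put $\sigma=i-1-m$. For each private index $j$ of stage $i$, the induction hypothesis for $j,j_{i+1},\dots,j_m$ supplies a history $\chi(j)\in H_{i-1}$. Lemma 2 gives $\eta'=(E_1,T_1,\dots,E_{i-1},T_{i-1})$ and a frame $E_i$ on which $\chi=\eta'$ and whose pairs all have colour $\eta'$. Put

$$J=\bigcup_{j\in E_i}J(\eta';j,j_{i+1},\dots,j_m),\qquad I=J\setminus(T_1\cup\dots\cup T_{i-1}\cup E_i).$$

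The set $J$ is admissible, because $E_i$ has a blocker.

Take $T$ for $(J,I,\sigma)$ from Lemma 7(ii). Since $|T|<\ell^3=|E_i|$, there is some $j\in E_i\setminus T$. The test point that the induction hypothesis provides for this $j$ is coordinatewise at most $z(J,J\setminus T,\sigma)$. Lemma 7(i) and (ii) therefore give

$$g(J,I,\sigma)\le\delta+1+\frac{i-1}2+\frac14 .$$

(c) Take $S$ for $(J,I,\sigma)$ from Lemma 7(iii). Fewer than $\ell$ rows of $E_i$ have all their $\ell^2$ public indices in $S$. Let $T_i$ consist of the members of $E_i$ in these rows, together with one public index outside $S$ from each other row of $E_i$.

Then $T_i$ is a blocker of $E_i$. It is disjoint from $S$, because $S\subseteq I$ and $I\cap E_i=\emptyset$. Lemma 7(iii) with $I'=J\setminus(T_1\cup\dots\cup T_i)$ now yields (9) for $\eta=(\eta',E_i,T_i)$. This completes the induction.

(d) At the test point in (9) with $i=m$, all of $\alpha_1,\dots,\alpha_m$ vanish, since every blocker has been removed. By (7) and (8),
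$$m-3\le\delta+1+\frac m2 .$$
Thus $m\le6\lambda+8$, a contradiction.

(e) Divide all objectives by $3$. We obtain a problem with

$$n_P(0),\ n_D(1)=O(n^{4m\ell^2+1}),\qquad n_G(\lambda)=\Omega(n^{\ell^3})=\Omega(n^{5m\ell^2r}).$$

It has at most $8m\ell^4+2=5000m^5r^4+2$ objectives, and we pad it to $q$ objectives. Finally take $n=\lfloor N^{1/(4m\ell^2+2)}\rfloor$. Since $5m\ell^2>4m\ell^2+2$, all three bounds of the theorem hold for large $N$. $\square$
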